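\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Bahlali--El Asri Theorem\\ on BSDEs with Logarithmic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We give a short proof of the existence and uniqueness theorem of Bahlali and El Asri for one-dimensional BSDEs whose generator is continuous, locally monotone with logarithmic constants, and bounded by $\eta_t+c_0|z|\sqrt{\ln(e+|z|)}$. The terminal value is assumed to have a moment of order greater than $2+2c_0^2T$, and $\eta$ satisfies a matching condition. We apply the monotonicity assumption on a ball whose radius is chosen along the solutions, so that nothing has to be estimated outside the ball. The random weight which results is controlled by Jensen's inequality. The same argument gives stability with respect to the data.

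\medskip
\noindent AMS classification: 60H10.

\noindent\emph{Keywords:} Backward stochastic differential equations, logarithmic growth, local monotonicity, stability.

\section{Introduction}

This paper is concerned with the one-dimensional backward stochastic differential equation (BSDE)
\begin{equation}\label{bsde}
Y_t=\xi+\int_t^T\varphi(s,Y_s,Z_s)\,ds-\int_t^TZ_s\,dB_s,\qquad t\in[0,T],
\end{equation}
driven by a Brownian motion $B$. Pardoux and Peng \cite{PP} solved it for Lipschitz generators. Here $\xi$ is unbounded, $\varphi$ may grow like $|z|\sqrt{\ln|z|}$, and the Lipschitz condition is replaced by a monotonicity condition on each ball of radius $N$, with constants that grow at most logarithmically in $N$.

\smallskip
\noindent\textbf{1)} Bahlali and El Asri \cite{BE} obtained existence, uniqueness and stability in this setting, following the scheme of Bahlali, Essaky, Hassani and Pardoux \cite{BEHP}; see also \cite{B,BEH}. They first bound $Y$ and $Z$ in separate lemmas. To compare two solutions, they fix a radius $N$ and cut the difference of the generators into four terms. The term coming from outside the ball is estimated through the growth of $\varphi$, and its decay in $N$ is balanced against the constants inside the ball. The difference of the $Z$-components is carried along in a weighted norm.

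\smallskip
\noindent\textbf{2)} Growth of order $|y||\ln|y||$ was later allowed in \cite{BKKM}. Fan, Hu and Tang \cite{FHT1,FHT2} treat a whole scale of superlinear growths by test functions and localization. Their uniqueness results rest on conditions of convexity or uniform continuity type.

\smallskip
Our purpose is to prove the theorem of \cite{BE} without any splitting. At each $(s,\omega)$ we enlarge the radius until the monotonicity inequality holds for the two solutions at hand. The monotonicity constant then becomes random, but it increases only by the logarithm of a process which has a finite moment. By Jensen's inequality, the associated exponential weight is integrable on short time intervals. No exceptional set remains, and the growth of $\varphi$ plays no part in uniqueness. For existence we add a single It\^o computation, which bounds $Y$ and $Z$ together. The only result on BSDEs that we use is the theorem of \cite{PP}.

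We have not found this random choice of the radius in earlier work on these equations. The other ingredients are known. The power with a time-dependent exponent comes from \cite{BE}, and we combine it with a shift and Tanaka's formula as in \cite{FHT1,FHT2}. The function $(x^2+1/A)^{3/4}$ and the backward iteration over short intervals come from \cite{BEHP,BE}. Random exponential weights are usual for generators with stochastic Lipschitz constants \cite{EH}, and our use of Jensen's inequality is the classical way of checking Novikov's condition on short intervals \cite[Section 6.2]{LS}. The approximation by inf-convolution is that of \cite{LSM}.

Section 2 lists the assumptions. Section 3 states the two theorems and checks that they contain Theorems 3.1 and 3.2 of \cite{BE}. Section 4 gives the a priori bound and the approximation. Section 5 compares two solutions and completes the proofs. Section 6, which the proofs do not use, shows that the order of integrability must depend on $c_0$. We do not discuss the applications to control and games in \cite{BE}, nor the variant announced in its Remark 3.1.

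\section{Assumptions and formulation of the problem}

Let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\F,P)$, and let $(\F_t)_{t\le T}$ be its completed natural filtration. Processes and generators are progressively measurable, and terminal values are $\F_T$-measurable. We write $\LL^a$ for $L^a(\Omega\times[0,T],P\otimes dt)$ and $\|\cdot\|_a$ for the norm of $L^a(\Omega)$. Fix $c_0>0$ and $p_0>2$, and put
\[
g(z)=c_0|z|\sqrt{\ln(e+|z|)},\qquad p(t)=p_0+2c_0^2t .
\]
\begin{enumerate}
\item[\textbf{(H.1)}] $\E|\xi|^{p(T)}<\infty$.
\item[\textbf{(H.2)}]
\begin{enumerate}
\item[(i)] For almost every $(t,\omega)$, the map $(y,z)\mapsto\varphi(t,y,z)$ is continuous.
\item[(ii)] $|\varphi(t,y,z)|\le\eta_t+g(z)$, where $\eta\ge0$ and $\E\int_0^T\eta_s^{p(s)}ds<\infty$.
\end{enumerate}
\item[\textbf{(H.3)}] There are constants $M,r,\kappa>0$, a nonnegative $v\in\LL^\kappa$, and numbers $(A_N)_{N\ge2}$ with $1<A_N\le N^r$ and $A_N\to\infty$, such that
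\begin{multline*}
(y-y')\big(\varphi(t,y,z)-\varphi(t,y',z')\big)\\
\le M\Big(|y-y'|^2\ln A_N+|y-y'||z-z'|\sqrt{\ln A_N}+\frac{\ln A_N}{A_N}\Big)
\end{multline*}
whenever $v_t,|y|,|y'|,|z|,|z'|$ are all at most the integer $N$.
\end{enumerate}

\section{The main results}

Let $\cE$ be the space of $\R\times\R^d$-valued processes $(Y,Z)$, with $Y$ continuous, for which
\[
\|(Y,Z)\|^2=\E\Big[\sup_{t\le T}|Y_t|^2+\int_0^T|Z_s|^2ds\Big]<\infty .
\]
Fix once and for all a number $q\in(2,p_0)$.

\begin{definition}
By a solution for the data $(\xi,\varphi)$ we mean an element of $\cE$ for which \eqref{bsde} holds.
\end{definition}

\begin{theorem}\label{main}
Under (H.1)--(H.3), there is exactly one solution for $(\xi,\varphi)$. It satisfies
\begin{equation}\label{bound}
\E\Big[\sup_{t\le T}|Y_t|^q+\int_0^T|Z_s|^2ds\Big]\le K_0\,\E\Big[1+|\xi|^{p(T)}+\int_0^T\eta_s^{p(s)}ds\Big],
\end{equation}
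where $K_0$ depends only on $c_0,p_0,q,T$.
\end{theorem}

For stability, put $\rho_N(\varphi)=\E\int_0^T\sup_{|y|,|z|\le N}|\varphi(s,y,z)|\,ds$, and consider data $(\xi_n,\varphi_n)$ with the following properties.
\begin{enumerate}
\item[\textbf{(H.4)}] $\rho_N(\varphi_n-\varphi)\to0$ for each $N$.
\item[\textbf{(H.5)}] $\xi_n\to\xi$ in $L^2(\Omega)$, and $\sup_n\E|\xi_n|^{p(T)}<\infty$.
\item[\textbf{(H.6)}] $|\varphi_n(t,y,z)|\le\eta_t+g(z)$ for all $n$.
\end{enumerate}

\begin{theorem}\label{stab}
Assume (H.1)--(H.6), and let $(Y^n,Z^n)$ be any solution for $(\xi_n,\varphi_n)$. Then $(Y^n,Z^n)$ converges in $\cE$ to the solution for $(\xi,\varphi)$.
\end{theorem}

\begin{remark}\label{compare}
Assumption (H.3) and the class $\cE$ are those of \cite{BE}. The exponent used there in place of $p(t)$ is $2+\ln(Ct+2)$, where $C$ is a sufficiently large constant (see the proof of \cite[Lemma 4.1]{BE}; Section \ref{example} shows that $C$ cannot be arbitrary). Our theorems apply as soon as
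\[
\ln(CT+2)>2c_0^2T .
\]
Indeed, we can then choose $p_0>2$ so that $p(t)\le2+\ln(Ct+2)$ at $t=0$ and at $t=T$, hence on $[0,T]$ by concavity. The growth term $c_0|z|\sqrt{\ln|z|}$ of \cite{BE} is at most $c_0+g(z)$, whether the logarithm is read as $\ln^+$ or as $|\ln|$ for $|z|<1$, and the constant $c_0$ can be added to $\eta$. So Theorems \ref{main} and \ref{stab} contain Theorems 3.1 and 3.2 of \cite{BE}. In the latter, convergence is asserted only for exponents less than $2$.
\end{remark}

\section{Proofs}

We write $dS\succeq\alpha\,dt$ when $S-\int\alpha\,dt$ is a local submartingale. A local submartingale dominated by an integrable random variable is a submartingale. Besides It\^o calculus and Doob's inequalities, we use two standard results.
\begin{itemize}
\item \emph{Pardoux--Peng} \cite{PP}. If $\xi\in L^2(\Omega)$ and the generator is bounded and uniformly Lipschitz in $(y,z)$, then there is a solution.
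\item \emph{Vitali.} On a finite measure space, a sequence which converges in measure and is bounded in $L^b$ converges in $L^a$ for $1\le a<b$.
\end{itemize}

\begin{lemma}\label{apriori}
Assume (H.1) and (H.2)(ii). Every solution with $\E\sup_t|Y_t|^{p(T)}<\infty$ satisfies \eqref{bound}.
\end{lemma}

\begin{proof}
Put $X=e+|Y|$ and $p=p(t)$. The formulas of Tanaka and It\^o give
\[
d(X^p)\succeq X^{p-2}\Big(2c_0^2X^2\ln X+\frac{p(p-1)}2|Z|^2-pXg(Z)-pX\eta\Big)dt .
\]
By Young's inequality and $\ln(e+|Z|)\le\ln(X+|Z|)\le\ln X+|Z|/X$,
\begin{align*}
pXg(Z)&\le\frac{p^2}8|Z|^2+2c_0^2X^2\ln(e+|Z|)\\
&\le\Big(\frac{p^2}8+\frac14\Big)|Z|^2+2c_0^2X^2\ln X+4c_0^4X^2 .
\end{align*}
The terms in $X^2\ln X$ cancel. Moreover $\frac{p(p-1)}2-\frac{p^2}8-\frac14\ge\frac14$ because $p\ge2$, and $pX^{p-1}\eta\le pX^p+\eta^p$. With $a=4c_0^4+p(T)$ we obtain
\[
d(e^{at}X^p)\succeq e^{at}\big(\tfrac14|Z|^2-\eta^p\big)dt .
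\]
By hypothesis, this local submartingale is dominated by an integrable variable. Hence
\[
|Y_t|^{p_0}+\frac14\E\Big[\int_t^T|Z_s|^2ds\,\Big|\,\F_t\Big]\le\E[\Theta\,|\,\F_t],
\quad\Theta=e^{aT}\Big((e+|\xi|)^{p(T)}+\int_0^T\eta_s^{p(s)}ds\Big).
\]
Taking $t=0$ bounds $Z$. Doob's maximal inequality gives $P(\sup_t|Y_t|>x)\le x^{-p_0}\E\Theta$, so that $\E\sup_t|Y_t|^q\le1+\frac q{p_0-q}\E\Theta$.
\end{proof}

\begin{lemma}\label{approx}
Under (H.2), there are generators $\varphi_n$ satisfying (H.4) and (H.6) such that $\varphi_n$ is bounded by $n$ and $2n$-Lipschitz in $(y,z)$.
\end{lemma}

\begin{proof}
For a continuous function $h\ge0$ on $\R^{1+d}$, put
\[
h_n(x)=n\wedge\inf_{x'\in\mathbb Q^{1+d}}\big(h(x')+n|x-x'|\big).
\]
The functions $h_n$ are nonnegative and $n$-Lipschitz. They increase to $h$, locally uniformly by Dini's theorem. Take $\varphi_n=(\varphi^+)_n-(\varphi^-)_n$. Then $|\varphi_n|\le|\varphi|\wedge n$, and (H.4) follows by dominated convergence.
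\end{proof}

\section{Estimate between two solutions}

The next lemma is the heart of the proof.

\begin{lemma}\label{key}
Assume (H.3). Let $(Y^n,Z^n)$ be a bounded sequence in $\cE$ such that
\[
dY^n_s=-\big(\varphi(s,Y^n_s,Z^n_s)+R^n_s\big)ds+Z^n_s\,dB_s ,
\]
where $R^n\to0$ in $\LL^{3/2}$ and $Y^n_T$ converges in probability. Then, for each $t\in[0,T]$, $Y^n_t-Y^m_t\to0$ in probability as $n,m\to\infty$.
\end{lemma}

\begin{proof}
We may suppose $\kappa\le2$. Put $c=\frac32(M+M^2)$, and fix $\delta>0$ with $c\delta\le\frac12$ and $12cr\delta\le\kappa$. The conclusion holds at time $T$. It is therefore enough to assume it at a time $u$ and to prove it at each time $t$ with $0\le u-t\le\delta$.

Choose $N$ such that $A:=A_N=\min_{k\ge N}A_k$. Since $A_k\to\infty$, this can be done with $A$ arbitrarily large. Below, $K$ denotes constants which do not depend on $n,m,N$. Put
\begin{gather*}
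U=Y^n-Y^m,\qquad V=Z^n-Z^m,\qquad R=R^n-R^m,\\
F=\varphi(\cdot,Y^n,Z^n)-\varphi(\cdot,Y^m,Z^m),\qquad D=(U^2+1/A)^{1/2},\\
\Phi=1+v+|Y^n|+|Y^m|+|Z^n|+|Z^m| .
\end{gather*}

\emph{Step 1: the random radius.} Let $k_s$ be the least integer $k\ge N$ for which
\[
U_sF_s\le M\Big(U_s^2\ln A_k+|U_s||V_s|\sqrt{\ln A_k}+\frac{\ln A_k}{A_k}\Big).
\]
By (H.3), every $k\ge\max(N,\Phi_s-1)$ has this property. So $k_s$ is well defined and progressively measurable, and either $k_s=N$ or $k_s<\Phi_s$. In both cases $A\le A_{k_s}\le A\Phi_s^r$. The process $\ell_s=\ln A_{k_s}$ therefore satisfies $0<\ell\le\ln A+r\ln\Phi$ and
\begin{equation}\label{global}
UF\le M\ell D^2+M\sqrt\ell\,D|V|\le(M+M^2)\ell D^2+\tfrac14|V|^2 .
\end{equation}

\emph{Step 2: the weight.} For $s\in[t,u]$ let $\Gamma_s=\exp\big(c\int_t^s\ell_\tau\,d\tau\big)$. Apply Jensen's inequality on $[t,t+\delta]$, with $\Phi$ replaced by $1$ after time $u$:
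\[
\Gamma_u^{12}\le A^6\exp\Big(\frac1\delta\int_t^u\ln(\Phi_s^\kappa)\,ds\Big)\le A^6\Big(1+\frac1\delta\int_t^u\Phi_s^\kappa\,ds\Big).
\]
Since $\Phi$ is bounded in $\LL^\kappa$, this gives
\begin{equation}\label{weight}
\|\Gamma_u\|_{12}\le KA^{1/2}.
\end{equation}

\emph{Step 3: It\^o's formula.} At $x=U$, the function $(x^2+1/A)^{3/4}$ has first derivative $\frac32UD^{-1/2}$ and second derivative $\frac32D^{-1/2}-\frac34U^2D^{-5/2}\ge\frac34D^{-1/2}$. Hence
\[
d(D^{3/2})\succeq\tfrac32D^{-1/2}\big(\tfrac14|V|^2-UF-UR\big)ds,
\]
and \eqref{global} turns this into
\[
d(\Gamma D^{3/2})\succeq-\tfrac32\Gamma D^{1/2}|R|\,ds\qquad\text{on }[t,u].
\]
Let $D^*=\sup_sD_s$ and $I=\frac32\int_t^uD_s^{1/2}|R_s|\,ds$. We have $\|D^*\|_2\le K$, so H\"older's inequality with $\frac14+\frac23=\frac{11}{12}$ gives $\|I\|_{12/11}\le K\|R\|_{\LL^{3/2}}$. Our local submartingale is dominated by $\Gamma_u\big((D^*)^{3/2}+I\big)$, which is integrable by \eqref{weight}. Since $D_u^{3/2}\le A^{-3/4}+|U_u|^{3/2}$, it follows that
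\[
\E|U_t|^{3/2}\le\E\big[\Gamma_u(D_u^{3/2}+I)\big]\le KA^{1/2}\Big(A^{-3/4}+\|U_u\|_{18/11}^{3/2}+\|R\|_{\LL^{3/2}}\Big).
\]
Now $U_u$ tends to $0$ in probability and is bounded in $L^2(\Omega)$, so $\|U_u\|_{18/11}\to0$ by Vitali's theorem. Thus $\limsup_{n,m}\E|U_t|^{3/2}\le KA^{-1/4}$. Let $A\to\infty$.
\end{proof}

\begin{lemma}\label{limit}
Assume (H.1)--(H.6). Let $(Y^n,Z^n)$ be solutions for $(\xi_n,\varphi_n)$ for which the left side of \eqref{bound} is bounded in $n$. Then they converge in $\cE$ to a solution for $(\xi,\varphi)$.
\end{lemma}

\begin{proof}
Put $f^n=\varphi_n(\cdot,Y^n,Z^n)$ and $R^n=f^n-\varphi(\cdot,Y^n,Z^n)$. By the growth conditions, both sequences are bounded in $\LL^a$ for every $a<2$. The set where $|Y^n|\vee|Z^n|>N$ has measure $O(N^{-2})$, uniformly in $n$, and the integral of $|R^n|$ over its complement is at most $\rho_N(\varphi_n-\varphi)$. So $R^n\to0$ in measure, hence in $\LL^{3/2}$.

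By Lemma \ref{key} and integration in $t$, $(Y^n)$ is Cauchy in measure on $\Omega\times[0,T]$. By Vitali's theorem it is Cauchy in $\LL^b$ for any fixed $b\in(2,q)$. It\^o's formula for $(Y^n-Y^m)^2$ then gives
\[
\|Z^n-Z^m\|_{\LL^2}^2\le\|\xi_n-\xi_m\|_2^2+2\|Y^n-Y^m\|_{\LL^b}\|f^n-f^m\|_{\LL^{b/(b-1)}}\longrightarrow0 .
\]
Let $(Y,Z)$ be the limit of $(Y^n,Z^n)$ in $\LL^2$. As $\varphi$ is continuous, $f^n=\varphi(\cdot,Y^n,Z^n)+R^n$ tends to $\varphi(\cdot,Y,Z)$ in measure, hence in $\LL^1$. Consequently $Y^n_t$ converges in probability, uniformly in $t$, to
\[
\xi+\int_t^T\varphi(s,Y_s,Z_s)\,ds-\int_t^TZ_s\,dB_s .
\]
This process is continuous, adapted and equal to $Y$ almost everywhere, and we take it as $Y$. Then \eqref{bsde} holds. Finally, $\sup_t|Y^n_t|$ is bounded in $L^q(\Omega)$ with $q>2$, so $(Y,Z)\in\cE$ and $\E\sup_t|Y^n_t-Y_t|^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
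\emph{Existence.} Take $\varphi_n$ from Lemma \ref{approx}, and let $(Y^n,Z^n)$ be the Pardoux--Peng solution for $(\xi,\varphi_n)$. We have $|Y^n_t|\le\E[\,|\xi|\mid\F_t]+nT$, so $\E\sup_t|Y^n_t|^{p(T)}<\infty$ by Doob's inequality. By Lemma \ref{apriori}, every $(Y^n,Z^n)$ satisfies \eqref{bound}. Lemma \ref{limit} provides a solution, which satisfies \eqref{bound} by Fatou's lemma.

\emph{Uniqueness.} Given two solutions $(Y,Z)$ and $(Y',Z')$, apply Lemma \ref{key}, with $R^n=0$, to the sequence which alternates between them. It gives $Y=Y'$. The quadratic variation of $Y-Y'$ then vanishes, so $Z=Z'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
By Lemma \ref{limit} and uniqueness, it suffices to bound the left side of \eqref{bound} for $(Y^n,Z^n)$. This pair is also a solution for $(\xi_n,\psi_n)$, where
\[
\psi_n(s,z)=\theta^n_s\big(1+\eta_s+g(z)\big),\qquad
\theta^n_s=\frac{\varphi_n(s,Y^n_s,Z^n_s)}{1+\eta_s+g(Z^n_s)}\in[-1,1].
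\]
The generator $\psi_n$ satisfies (H.2) with $1+\eta$ in place of $\eta$. It satisfies (H.3) with $v=0$ and $A_N=N$, because the Lipschitz constant of $g$ on the ball of radius $N\ge2$ is at most $c_0\big(\sqrt{\ln(e+N)}+\frac12\big)\le3c_0\sqrt{\ln N}$. By Theorem \ref{main}, $(Y^n,Z^n)$ is the only solution for $(\xi_n,\psi_n)$, and it satisfies \eqref{bound} with $\xi_n$ and $1+\eta$. By (H.5), this bound is uniform in $n$.
\end{proof}

\section{On the order of integrability}\label{example}

We check that no order of integrability works for all $c_0$. In particular, the constant $C$ in Remark \ref{compare} has to be large in terms of $c_0$. Take $d=1$, $T=2$, any $b\ge2$, and
\[
\xi=\exp\Big(\frac{B_1(B_2-B_1)}{2b}\Big),\qquad\varphi(t,y,z)=bB_1z\,\ind_{\{t>1\}} .
\]
Then $\E\xi^b=\E e^{B_1^2/8}<\infty$. Assumption (H.3) holds with $A_N=N$, $M=b$ and $v_t=e^{B_1^2}\ind_{\{t>1\}}\in\LL^{1/4}$. Let $c_0^2=4b^3$. If $b|B_1|>c_0\sqrt{\ln^+|z|}$, then $|z|\le e^{B_1^2/(4b)}$. Hence
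\[
|\varphi(t,y,z)|\le\eta_t+c_0|z|\sqrt{\ln^+|z|},\qquad\eta_t=b|B_1|e^{B_1^2/(4b)}\ind_{\{t>1\}},
\]
and $\eta\in\LL^b$.

Suppose that there is a solution. On each event $\{|B_1|\le k\}\in\F_1$, the equation on $[1,2]$ is linear with a bounded coefficient. Girsanov's theorem therefore gives
\[
Y_1=\E\Big[\xi\,e^{bB_1(B_2-B_1)-b^2B_1^2/2}\,\Big|\,\F_1\Big]=\exp\Big(\Big(\frac12+\frac1{8b^2}\Big)B_1^2\Big).
\]
This variable is not integrable, which is a contradiction.

\begin{thebibliography}{99}

\bibitem{B} K. Bahlali, Existence and uniqueness of solutions for BSDEs with locally Lipschitz coefficient, \emph{Electron. Comm. Probab.} 7 (2002), 169--179.

\bibitem{BE} K. Bahlali and B. El Asri, Stochastic optimal control and BSDEs with logarithmic growth, \emph{Bull. Sci. Math.} 136 (2012), 617--637. We use the numbering of arXiv:1111.1298.

\bibitem{BEH} K. Bahlali, E. H. Essaky and M. Hassani, $p$-integrable solutions to multidimensional BSDEs and degenerate systems of PDEs with logarithmic nonlinearities, arXiv:1007.2388.

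\bibitem{BEHP} K. Bahlali, E. H. Essaky, M. Hassani and E. Pardoux, Existence, uniqueness and stability of backward stochastic differential equations with locally monotone coefficient, \emph{C. R. Acad. Sci. Paris, Ser. I} 335 (2002), 757--762.

\bibitem{BKKM} K. Bahlali, O. Kebiri, N. Khelfallah and H. Moussaoui, One dimensional BSDEs with logarithmic growth application to PDEs, \emph{Stochastics} 89 (2017), 1061--1081.

\bibitem{EH} N. El Karoui and S.-J. Huang, A general result of existence and uniqueness of backward stochastic differential equations, in \emph{Backward Stochastic Differential Equations}, Pitman Res. Notes Math. 364, Longman, 1997, 27--36.

\bibitem{FHT1} S. Fan, Y. Hu and S. Tang, Existence, uniqueness and comparison theorem on unbounded solutions of scalar super-linear BSDEs, \emph{Stochastic Process. Appl.} 157 (2023), 335--375.

\bibitem{FHT2} S. Fan, Y. Hu and S. Tang, 1D nonlinear backward stochastic differential equations: a unified theory and applications, arXiv:2309.06233.

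\bibitem{LSM} J.-P. Lepeltier and J. San Mart\'{\i}n, Backward stochastic differential equations with continuous coefficient, \emph{Statist. Probab. Lett.} 32 (1997), 425--430.

\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed., Springer, 2001.

\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.

\end{thebibliography}

\end{document}
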